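\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{\mathbf{Var}}
\allowdisplaybreaks

\begin{document}

\title[Low-frequency inference in models with explosive drift]{Low-frequency inference in models with explosive drift: identification under monotone Gaussian noise and root-$n$ estimation under fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The positive solution of $dX_t=(a/X_t-bX_t)\,dt+dG_t$, with $a,b>0$, is observed at $n$ equidistant times with an arbitrary fixed step. First, let $G$ be an unknown nonzero centered Gaussian process with stationary increments, whose covariance density is nonincreasing, vanishes at infinity, and has at most an integrable power singularity at zero. We prove that the three-dimensional distributions of the sampled stationary solution determine $a$, $b$ and the entire continuous-time covariance of $G$. Given a priori bounds, all three have a strongly consistent estimator. Second, let $G$ be a multiple of a standard or Riemann--Liouville fractional Brownian motion with any Hurst parameter $H\in(1/2,1)$. For parameters in the interior of a known compact set, we construct a joint estimator of $a$, $b$, the volatility and $H$ that is asymptotically normal at the rate $\sqrt n$, and we show that this rate is optimal.
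\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the equation
\begin{equation}\label{eq:model}
X_t=X_0+a\int_0^t\frac{ds}{X_s}-b\int_0^tX_s\,ds+G_t,\qquad t\ge0,
\end{equation}
in which $X_0,a,b$ are positive constants and $G$ is a Gaussian process. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$. The step $\Delta>0$ is fixed and need not be small. We ask how much of the model can be recovered as $n\to\infty$, and how fast.

When $G$ is a fractional Brownian motion (fBm) with $H>1/2$, the solution stays positive \cite{HNS,MYT}, and its square is a long-memory version of the Cox--Ingersoll--Ross process \cite{CIR}. This process has been fitted to daily interest rates through approximate likelihoods \cite{LP}. Our starting point is the work of Mishura, Ralchenko and Yakovliev \cite{MRY}, where the whole trajectory is observed. For Riemann--Liouville noise with known $H$ they derive quasi-likelihood estimators of $a$ and $b$, and for general noise they prove that $\int_0^TX_s\,ds\big/\int_0^TX_s^{-1}ds$ converges to $a/b$. Their simulations indicate that, at a fixed step, the quasi-likelihood estimators have a bias that a longer horizon does not remove. This leads to two questions. Does a sample with a fixed step separate $a$ from $b$ when the noise is unknown? For fractional noise, does it still allow estimation at the parametric rate?

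Most of the theory for nonlinear fractional equations assumes continuous observation or a vanishing step; see \cite{LNT,NT} and the survey \cite{ABP}. With a fixed step, the integrals in \eqref{eq:model} cannot be reconstructed. The spectral methods used for scalar diffusions \cite{GHR} are not available either, because they rest on the Markov property. The linear fractional Ornstein--Uhlenbeck model, which is Gaussian, was treated at a fixed step by Haress and Hu \cite{HH}. For nonlinear drift the closest results are those of Panloup, Tindel and Varvenne \cite{PTV} and of Haress and Richard \cite{HR}. They fit stationary distributions and obtain consistency and upper bounds on the error. In both works, identifiability from the stationary distribution is a hypothesis, which is checked in examples built on the Ornstein--Uhlenbeck model. We know of no earlier root-$n$ limit theorem for the drift, volatility and Hurst parameters of a nonlinear long-memory equation observed at a fixed step.

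The first result, Theorem~\ref{thm:ident}, applies to noises with stationary increments and a monotone covariance density (Definition~\ref{def:noise}). Both long and short memory are allowed. We show that the sampled stationary solution determines $a$, $b$ and the covariance of the noise \emph{at all real lags}, including those shorter than $\Delta$. Thus the aliasing problem of linear continuous-time models \cite{HS} does not occur in this class. The reason is the explosive term: it leaves a small correction in the exponential moments of the sample, and we are able to compute this correction and invert it. Theorem~\ref{thm:cons} gives a strongly consistent estimator under a priori bounds.

The second result, Theorem~\ref{thm:clt}, concerns fBm and Riemann--Liouville fBm with $1/2<H<1$ and a compact parameter set. Here sample averages typically fluctuate at the order $n^{H-1}$, and so does the ratio estimator of \cite{MRY}. The slow fluctuations, however, lie in finitely many directions, obtained by adding a constant to the drift. We prove that these directions and those of the four parameters are linearly independent at every parameter value. Treating the former as nuisance terms gives asymptotic normality at the rate $\sqrt n$ at all interior points. Theorem~\ref{thm:lower} shows that no better rate is possible.

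Several ideas come from earlier work. Fitting stationary laws follows \cite{PTV,HR}. Our expansion of sample averages is of the type found by Ho and Hsing \cite{HoHsing} for linear processes, and the removal of its leading terms resembles higher-order orthogonality \cite{MSZ}. Representing the score by a Skorokhod integral follows Gobet \cite{Gobet}. We do not obtain a rate for unknown noise, and we do not claim that the asymptotic covariance in the fractional case is minimal.

Section~\ref{sec:prelim} describes the noises and the stationary solution. Section~\ref{sec:ident} deals with unknown noise, and Section~\ref{sec:frac} with fractional noise.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for the norm in $L^p(\Pp)$. The constant $C$ may change from line to line.

\begin{definition}\label{def:noise}
A \emph{monotone noise} is a continuous centered Gaussian process $\{G_t,t\in\R\}$ with $G_0=0$ and
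\[
\E(G_t-G_s)^2=\int_s^t\!\!\int_s^t\gamma(u-v)\,du\,dv,
\]
where the covariance density $\gamma$ is even, nonnegative, nonincreasing on $(0,\infty)$, and for some $L>1$
\begin{equation}\label{eq:L}
\gamma(t)\le L\,(t\wedge1)^{-1+1/L},\qquad t>0.
\end{equation}
The noise is \emph{proper} if $\gamma\not\equiv0$ and $\gamma(t)\to0$ as $t\to\infty$. Densities that agree almost everywhere are identified.
\end{definition}

\begin{definition}\label{def:frac}
Let $W$ be a two-sided Wiener process, and let $\F_t$ be generated by its increments up to time $t$. For $\sigma>0$, $H\in(\frac12,1)$, $\alpha=H-\frac12$ and $l\in[-\infty,0]$, put
\[
G^l_t=\sigma\int_l^\infty\bigl((t-s)_+^\alpha-(-s)_+^\alpha\bigr)\,dW_s .
\]
The \emph{fractional noises} are $G^{-\infty}$, which is a multiple of fBm, and $G^0$, which is the Riemann--Liouville noise $\sigma B^H$ of \cite{MRY}.
\end{definition}

The difference $R^l=G^l-G^0$ is $\F_0$-measurable and smooth on $(0,\infty)$, with
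\begin{equation}\label{eq:R}
(R^l)'_t=\sigma\alpha\int_l^0(t-s)^{\alpha-1}dW_s,\qquad
\|(R^l)'_t\|_2\le Ct^{H-1},\qquad \|(R^l)''_t\|_2\le Ct^{H-2}.
\end{equation}
Integration by parts gives $|(R^{-\infty})'_t|\le C\int_0^\infty(t+s)^{\alpha-2}|W_{-s}|\,ds\to0$ a.s.\ as $t\to\infty$.

\begin{remark}
The process $X_{\Delta t}$ solves \eqref{eq:model} with coefficients $\Delta a,\Delta b$ and noise $G_{\Delta t}$. Both classes of noises are invariant in law under this change, with $\sigma$ replaced by $\Delta^H\sigma$. We therefore take $\Delta=1$.
\end{remark}

Call a path $g\colon\R\to\R$ \emph{regular} if it grows at most polynomially and is locally $\kappa$-H\"older for some $\kappa\in(\frac12,1)$. Put $f(x)=a/x-bx$. For regular $g$, the equation $dX=f(X)\,dt+dg$ has a unique positive solution from any initial time and any positive initial value; see \cite[Theorem~1]{MRY}. Set
\begin{equation}\label{eq:U}
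U_t=\int_{-\infty}^te^{-b(t-s)}dg_s=b\int_{-\infty}^te^{-b(t-s)}(g_t-g_s)\,ds .
\end{equation}
Then $V=X-U$ satisfies $V'=a/X-bV$.

\begin{lemma}\label{lem:path}
Let $X$ and $\bar X$ be solutions on $[t_0,\infty)$ with data $(a,b,g)$ and $(\bar a,\bar b,\bar g)$, and put $\bar\Phi_{s,t}=\exp\bigl(-\int_s^t(b+a/(X_u\bar X_u))\,du\bigr)$. The following hold for $t\ge t_0$.
\begin{enumerate}
\item[(a)] For every $x>0$,
\[
V_t\le\frac a{bx}+\max\Bigl\{e^{-b(t-t_0)}V_{t_0},\ \sup_{t_0\le s\le t}e^{-b(t-s)}(x-U_s)\Bigr\}.
\]
\item[(b)] If $\Lambda$ is the $\kappa$-H\"older constant of $g$ on $[t-1,t]$, then
\[
X_t^{-1}\le C(1+\Lambda)^{1/(2\kappa-1)}+2X_{t_0}^{-1}\mathbf 1_{\{t<t_0+1\}},
\]
with $C$ locally bounded in $(a,b)$.
\item[(c)] We have
\[
\bar V_t-V_t=\bar\Phi_{t_0,t}(\bar V_{t_0}-V_{t_0})
+\int_{t_0}^t\bar\Phi_{s,t}\Bigl(\frac{\bar a-a}{\bar X_s}-(\bar b-b)\bar V_s-\frac{a(\bar U_s-U_s)}{X_s\bar X_s}\Bigr)ds .
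\]
The term containing $\bar U-U$ is at most $\sup_{[t_0,t]}|\bar U-U|$ in absolute value.
\item[(d)] If $(\bar a,\bar b)=(a,b)$ and $\bar g-g$ is absolutely continuous on $[t_0,t]$, then
\[
\bar X_t-X_t=\bar\Phi_{t_0,t}(\bar X_{t_0}-X_{t_0})+\int_{t_0}^t\bar\Phi_{s,t}\,(\bar g-g)'_s\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate the equation for $V$ from the last time in $[t_0,t]$ at which $X\le x$, or from $t_0$ if there is none. For (c) and (d), subtract the two equations and solve the resulting linear equation. The bound in (c) follows from $\int_{t_0}^t\bar\Phi_{s,t}\,a(X_s\bar X_s)^{-1}ds\le1$.

For (b), let $x=X_t$. We may assume that $8bx^2\le a$ and, if $t<t_0+1$, that $2x<X_{t_0}$. Then $f\ge a/(4x)$ on $(0,2x]$. If $X$ takes the value $2x$ in $[t-1,t]$, and $t-\delta$ is the last such time, then
\[
\Lambda\delta^\kappa\ge x+\frac{a\delta}{4x}\ge x^{1-\kappa}\Bigl(\frac{a\delta}{4x}\Bigr)^\kappa .
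\]
Otherwise $t\ge t_0+1$ and $x\ge a/(4x)-\Lambda$. Either inequality gives (b).
\end{proof}

Start solutions from the value $1$ at time $t_0$, and let $t_0\to-\infty$. By (a) they have a common polynomial bound, by (d) they converge locally uniformly, and by (b) the limit is positive. The limit $Y=Y[g]$ is the only solution on $\R$ of polynomial growth. With $V=Y-U$ it satisfies, for every $x>0$,
\begin{equation}\label{eq:V}
0<V_t=a\int_{-\infty}^t\frac{e^{-b(t-s)}}{Y_s}\,ds\le\frac a{bx}+\sup_{s\le t}e^{-b(t-s)}(x-U_s).
\end{equation}
By (d), adding a nondecreasing Lipschitz function to $g$ increases $Y$, and hence decreases $V$.

Let $\iota(t)=t$. Suppose that $G$ is a centered Gaussian process with $\E(G_t-G_s)^2\le C|t-s|^{1+\varepsilon}$ for $|t-s|\le1$ and some $\varepsilon>0$, as in both definitions above. Its paths are regular, and their H\"older constants on unit intervals have uniformly bounded moments. Hence $Y=Y[G+\mu\iota]$ satisfies, for some $K$ and all $p\ge1$, $\mu\in\R$,
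\begin{equation}\label{eq:mom}
\sup_t\bigl(\|Y_t\|_p+\|Y_t^{-1}\|_p\bigr)\le C_p(1+|\mu|)^K .
\end{equation}
The same bound holds for the solution $X$ of \eqref{eq:model}, and the constants are locally uniform in the parameters. By \eqref{eq:V}, $Y_t$ also has all exponential moments.

For a monotone noise, $U$ and $Y=Y[G]$ are jointly stationary, and $U$ has covariance
\[
r(t)=\frac1{2b}\int_\R e^{-b|t-s|}\gamma(s)\,ds .
\]
The noise is proper exactly when $r(0)>0$ and $r(\infty)=0$. In that case
\begin{equation}\label{eq:r}
r>0,\qquad \log r\text{ is $b$-Lipschitz},\qquad r\text{ is strictly decreasing on }[0,\infty).
\end{equation}
For the last property, write $\gamma$ as a mixture of indicators of intervals $[-x,x]$. The convolution of such an indicator with $e^{-b|\cdot|}$ has derivative $e^{-b|t+x|}-e^{-b|t-x|}<0$ at $t>0$.

A family of random variables is \emph{associated} if any two square-integrable nondecreasing functions of finitely many of its members have nonnegative covariance.

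\begin{lemma}\label{lem:assoc}
For a monotone noise, the family $\{Y_t,-V_t:t\in\R\}$ is associated. This remains true under any equivalent measure that changes only the mean of $G$.
\end{lemma}

\begin{proof}
Let $G^{(n)}$ interpolate $G$ linearly on $n^{-1}\Z\cap[-n,n]$ and be constant on each side of $[-n,n]$. The increments of $G$ on this grid are nonnegatively correlated Gaussian variables, so they are associated by Pitt's theorem \cite{Pitt}. The variables $Y_t$ and $-V_t$ corresponding to $G^{(n)}$ are nondecreasing functions of these increments. The corresponding processes $U$ converge locally uniformly and have a common polynomial bound. By \eqref{eq:V} and Lemma~\ref{lem:path}(c), $Y_t$ and $V_t$ converge a.s.\ as well. Association is preserved in the limit.
\end{proof}

Both of our estimators use the empirical Laplace transform. Let $\mathcal Z$ be the disjoint union, over $d\ge0$, of the simplices $\{z\in[0,1]^{d+1}:z_0+\dots+z_d\le1\}$. Let $\pi$ give mass $2^{-d-1}$ to the $d$th simplex, spread uniformly, and denote the norm and scalar product of $L^2(\pi)$ by $\|\cdot\|_\pi$ and $\ip\cdot\cdot_\pi$. Put
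\begin{equation}\label{eq:M}
\widehat M_n(z)=\frac1n\sum_{k=1}^n\exp\Bigl(-\sum_{i=0}^dz_iX_{(k-i)\vee0}\Bigr),\qquad
M(z)=\E\exp\Bigl(-\sum_{i=0}^dz_iY_{-i}\Bigr).
\end{equation}
By analyticity, $M\in L^2(\pi)$ determines the law of $(Y_k)_{k\in\Z}$. For a proper noise $r(t)\to0$, so $U$ is ergodic, and so is its factor $Y$. Lemma~\ref{lem:path}(d) gives $X_t-Y_t\to0$. The ergodic theorem, Fubini's theorem and dominated convergence now yield
\begin{equation}\label{eq:LLN}
\|\widehat M_n-M\|_\pi\to0\qquad\text{a.s.}
\end{equation}
Since $(R^{-\infty})'_t\to0$, this also holds when $X$ is driven by $G^0$ and $Y$ by $G^{-\infty}$.

\section{Estimation of the drift and the noise covariance under monotone Gaussian noise}\label{sec:ident}

Throughout this section $G$ is a monotone noise. We first study the model under exponential changes of measure that involve only the sampled values. We then compute the contribution of the explosive term and invert it.

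\subsection{Exponential changes of measure}

A \emph{weight} is a nonzero, nonnegative, finitely supported sequence $w=(w_j)_{j\in\Z}$. Write
\[
\ip wY=\sum_jw_jY_j,\qquad |w|=\sum_jw_j,\qquad m_w(s)=\sum_jw_jr(s-j),\qquad Q(w)=\E\ip wU^2,
\]
and let $\delta_j$ be the unit weight at $j$. Let $\Pp_\lambda$ and $\widetilde\Pp_\lambda$ be the probability measures with densities proportional to $e^{\lambda\ip wY}$ and $e^{\lambda\ip wU}$, respectively. By the Cameron--Martin theorem, passing from $\Pp$ to $\widetilde\Pp_\lambda$ adds a nondecreasing Lipschitz function to $G$ and adds $\lambda m_w$ to $U$.

We use Vitale's inequality \cite{Vitale}: every bounded separable centered Gaussian process $(Z_i)$ satisfies
\begin{equation}\label{eq:vitale}
\E\exp\sup_i\bigl(Z_i-\tfrac12\E Z_i^2\bigr)\le\exp\bigl(\E\sup_iZ_i\bigr).
\end{equation}

\begin{lemma}\label{lem:tilt}
Fix a weight $w$ and $p\ge1$. The following hold for $\lambda\ge1$.
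\begin{enumerate}
\item[(a)] $0\le\log\E e^{\lambda\ip wY}-\frac12\lambda^2Q(w)\le C\lambda$.
\item[(b)] If $Z$ is centered and jointly Gaussian with $G$, then
\[
\bigl\|Z-\lambda\E[Z\ip wU]\bigr\|_{L^p(\Pp_\lambda)}\le C_p\sqrt\lambda\,\|Z\|_2 .
\]
\item[(c)] $\E_\lambda Y_t^{-p}\le\E Y_0^{-p}$ for all $t$. If the noise is proper, then $\E_\lambda Y_t^{-p}\to0$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mathbf s=(s_j)$ with $s_j\le j$, put $S_{\mathbf s}=\sum_jw_je^{-b(j-s_j)}U_{s_j}$. This Gaussian process is bounded, and \eqref{eq:V} with $x=1$ gives $\ip wV\le C+\sup_{\mathbf s}(-S_{\mathbf s})$. Both $S_{\mathbf s}$ and $\ip wU-S_{\mathbf s}$ are integrals of nonnegative functions against $dG$. Since $\gamma\ge0$, it follows that $\E[S_{\mathbf s}\ip wU]\ge\E S_{\mathbf s}^2$. Therefore, by \eqref{eq:vitale},
\[
\widetilde\E_\lambda e^{2\lambda\ip wV}
\le e^{C\lambda}\,\E\exp\sup_{\mathbf s}\bigl(-2\lambda S_{\mathbf s}-2\lambda^2\E S_{\mathbf s}^2\bigr)\le e^{C'\lambda}.
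\]
As $\E e^{\lambda\ip wY}=e^{\lambda^2Q(w)/2}\,\widetilde\E_\lambda e^{\lambda\ip wV}$ and $V>0$, this proves (a). It also shows that $\Pp_\lambda(A)\le e^{C\lambda}\widetilde\Pp_\lambda(A)^{1/2}$ for every event $A$. In particular,
\[
\Pp_\lambda\bigl(|Z-\lambda\E[Z\ip wU]|>x\|Z\|_2\bigr)\le2e^{C\lambda-x^2/4},
\]
which gives (b).

The inequality in (c) follows from Lemma~\ref{lem:assoc}. For a proper noise, $Y_t\ge U_t$, and by (b) the ratio $U_t/\lambda$ tends to $m_w(t)>0$ in $\Pp_\lambda$-probability. Together with the bound on $\E_\lambda Y_t^{-2p}$, this proves the convergence.
\end{proof}

Part (a) recovers $r$ at the integers. To reach other lags, we force a value in the distant past to be large. Its influence then keeps the process far from zero near the present time.

Let the noise be proper, and put $\rho_k(s)=r(k+s)/r(k)$. By \eqref{eq:r}, every sequence of integers tending to infinity has a subsequence along which $\rho_k$ converges locally uniformly. Any limit $\rho$ is positive, continuous and nonincreasing on $\R$, with $\rho(0)=1$. For $c>0$ and $\lambda=c/r(k)$, define
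\[
I_k(c,w)=\exp\Bigl(c^2\ip w{\rho_k}-\frac{c^2}2Q(w)\Bigr)\,
\frac{\E\exp(\lambda Y_{-k}-c\ip wY)}{\E\exp(\lambda Y_{-k})}.
\]

\begin{lemma}\label{lem:J}
Let the noise be proper, and let $k\to\infty$ along a sequence on which $\rho_k\to\rho$. Let $w$ be a weight supported in $\{0,\dots,N\}$, with $|w|r(0)\le\frac12e^{-bN}$. Then
\[
\lim_{c\to\infty}\limsup_{k\to\infty}\bigl|I_k(c,w)-e^{-J(w)}\bigr|=0,
\qquad
J(w)=a\sum_jw_j\int_{-\infty}^j\frac{e^{-b(j-s)}}{\rho(s)-m_w(s)}\,ds .
\]
\end{lemma}

\begin{proof}
In this proof, $\Pp_\lambda$ and $\widetilde\Pp_\lambda$ correspond to the weight $\delta_{-k}$.

\emph{Step 1: the mean of $U$.} Fix $t\ge0$. The density $\exp(xU_t-x^2r(0)/2)$, $x>0$, shifts $U$ by $xr(t-\cdot)$. Let $Y^x$ and $V^x$ correspond to the shifted noise. Then $Y^x\ge Y$ and $V^x\le V$. Hence $0\le Y^x_s-Y_s\le xr(t-s)\le xr(t+k)$ for $s\le-k$. Inserting this in the integral in \eqref{eq:V}, we get
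\[
Y^x_{-k}-Y_{-k}\ge xr(t+k)\Bigl(1-a\int_0^\infty e^{-bv}Y_{-k-v}^{-2}\,dv\Bigr).
\]
Put $\varepsilon(\lambda)=a\int_0^\infty e^{-bv}\E_\lambda Y_{-k-v}^{-2}\,dv$. By stationarity this function of $\lambda$ does not depend on $k$, and by Lemma~\ref{lem:tilt}(c) it tends to zero. The Cameron--Martin theorem gives
\[
\E_\lambda e^{xU_t-x^2r(0)/2}=\E_\lambda e^{\lambda(Y^x_{-k}-Y_{-k})}\ge1+x\lambda r(t+k)(1-\varepsilon(\lambda)).
\]
Let $x\downarrow0$. Since $\widetilde\E_\lambda U_t=\lambda r(t+k)\le c$, we obtain $\widetilde\E_\lambda U_t-\E_\lambda U_t\le c\,\varepsilon(\lambda)$.

\emph{Step 2: replacing $\Pp_\lambda$ by $\widetilde\Pp_\lambda$.} The density $d\Pp_\lambda/d\widetilde\Pp_\lambda$ is proportional to $e^{\lambda V_{-k}}$. By Lemma~\ref{lem:assoc}, $\E_\lambda F\le\widetilde\E_\lambda F$ for nondecreasing functions $F$ of $(Y,-V)$. Since $Y>0$ and $U=Y-V$, two such functions are $-e^{-c\ip wY}$ and $e^{-c\ip wY}+c\ip wU$. Consequently,
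\[
0\le\E_\lambda e^{-c\ip wY}-\widetilde\E_\lambda e^{-c\ip wY}\le c^2|w|\,\varepsilon(\lambda).
\]
For fixed $c$ we have $\lambda\to\infty$ as $k\to\infty$, while the first factor in $I_k$ stays bounded. Applying the Cameron--Martin theorem to $\widetilde\E_\lambda e^{-c\ip wY}$, we find that
\begin{equation}\label{eq:Ik}
I_k(c,w)-\E\exp\bigl(-c\ip w{V^{k,c}}\bigr)\to0,\qquad k\to\infty,
\end{equation}
where $V^{k,c}$ and $Y^{k,c}$ arise when $U$ is replaced by $U+c(\rho_k-m_w)$.

\emph{Step 3: the limit of $cV^{k,c}$.} Put $\delta=\frac12e^{-bN}$. By \eqref{eq:r}, the function $\rho_k-m_w$ is at least $\delta$ on $[-k,N]$, and at least $-\delta$ everywhere. For $t\le N$, \eqref{eq:V} with $x=c\delta/2$ gives
\[
0<cV^{k,c}_t\le\frac{2a}{b\delta}
+c\sup_{s\le t}e^{-b(t-s)}\bigl(|U_s|-\tfrac{c\delta}2\bigr)_+
+c\sup_{s\le-k}e^{-b(t-s)}(|U_s|+2c\delta).
\]
The last term tends to zero as $k\to\infty$. The middle term is at most $4c^{-1}\delta^{-2}\sup_{s\le t}e^{-b(t-s)}|U_s|^3$. Fix $t_0<0$, and let first $k\to\infty$ and then $c\to\infty$. Almost surely, the upper limit of $cV^{k,c}_{t_0}$ is at most $2a/(b\delta)$, and $Y^{k,c}/c\to\rho-m_w$ uniformly on $[t_0,N]$. Pass to the limit in
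\[
cV_j^{k,c}=e^{-b(j-t_0)}cV^{k,c}_{t_0}+a\int_{t_0}^je^{-b(j-s)}\frac c{Y^{k,c}_s}\,ds,
\]
and then let $t_0\to-\infty$. This gives $\lim_c\limsup_k|c\ip w{V^{k,c}}-J(w)|=0$ a.s. The variable under the expectation in \eqref{eq:Ik} lies in $[0,1]$, so the lemma follows.
\end{proof}

\subsection{Identification and strong consistency}

\begin{theorem}\label{thm:ident}
Let $Y$ and $\bar Y$ be the stationary solutions for two models $(a,b,\gamma)$ and $(\bar a,\bar b,\bar\gamma)$ with positive drift coefficients and monotone noises, the first of which is proper. Suppose that $(Y_i,Y_j,Y_k)$ and $(\bar Y_i,\bar Y_j,\bar Y_k)$ have the same law for all integers $i,j,k$. Then
\[
a=\bar a,\qquad b=\bar b,\qquad\gamma=\bar\gamma .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:tilt}(a), applied to weights supported on at most two points, gives $r=\bar r$ on $\Z$. Hence the second noise is also proper. Choose a sequence along which both $\rho_k\to\rho$ and $\bar\rho_k\to\bar\rho$. Then $\rho=\bar\rho$ on $\Z$. For weights supported on at most two nonnegative integers, the quantities $I_k(c,w)$ agree in the two models. By Lemma~\ref{lem:J}, $J(w)=\bar J(w)$ whenever such a weight is small enough.

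Put
\[
\nu(ds)=\frac{ae^{bs}}{\rho(s)}\,ds,\qquad y_j(s)=\frac{r(j-s)}{\rho(s)},
\]
so that
\begin{equation}\label{eq:J}
J(w)=\sum_jw_je^{-bj}\int_{-\infty}^j\frac{\nu(ds)}{1-\sum_iw_iy_i(s)} .
\end{equation}
By \eqref{eq:r}, both $y_j$ and $\bar y_j$ are increasing homeomorphisms of $(-\infty,j]$ onto $(0,r(0)/\rho(j)]$.

\emph{Step 1: the parameter $b$.} Take $w=x\delta_j$ with $j\ge0$, and expand \eqref{eq:J} in powers of $x$. The coefficients are the moments of the image under $y_j$ of the measure $e^{-bj}\nu$ on $(-\infty,j]$. This image is finite and has bounded support, so it is the same in both models. Thus, for $s,\bar s\le j$,
\begin{equation}\label{eq:match}
y_j(s)=\bar y_j(\bar s)\quad\Longrightarrow\quad
e^{-bj}\nu(-\infty,s]=e^{-\bar bj}\bar\nu(-\infty,\bar s].
\end{equation}
Taking $s=\bar s=0$, first with $j=0$ and then with $j=1$, we obtain $b=\bar b$.

\emph{Step 2: the models agree up to a change of time.} Define $\tau$ by $\bar\nu(-\infty,\tau(s)]=\nu(-\infty,s]$. It is an increasing $C^1$ diffeomorphism of $\R$ that carries $\nu$ to $\bar\nu$. By \eqref{eq:match}, for all $j\ge0$,
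\[
\tau(j)=j,\qquad\bar y_j\circ\tau=y_j\quad\text{on }(-\infty,j].
\]
Now take $w=w_0\delta_0+w_1\delta_1$. The integrals over $(-\infty,0]$ in \eqref{eq:J} agree in the two models, and therefore so does $\int_0^1(1-w_0y_0-w_1y_1)^{-1}d\nu$. Comparing the coefficients of $w_0w_1^n$, we get
\[
\int_0^1y_1^n\,(y_0-\bar y_0\circ\tau)\,d\nu=0,\qquad n\ge0 .
\]
Polynomials in $y_1$ are dense in $C[0,1]$, so $\bar y_0\circ\tau=y_0$ on $[0,1]$ too. Put $\chi=(\bar\rho\circ\tau)/\rho$. For $s\in[0,1]$ and all integers $j\ge0$ we now have
\begin{equation}\label{eq:gauge}
\bar r(j-\tau(s))=\chi(s)\,r(j-s),\qquad
\chi(s)=\frac{\bar a}a\,e^{b(\tau(s)-s)}\,\tau'(s).
\end{equation}
The second identity is obtained by differentiating the definition of $\tau$.

\emph{Step 3: the change of time is trivial.} Covariance functions are even, so the cases $j=0,1$ of \eqref{eq:gauge} give
\[
\frac{\bar r(\tau(s))}{\bar r(1-\tau(s))}=\frac{r(s)}{r(1-s)},\qquad s\in[0,1].
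\]
The function $t\mapsto\bar r(t)/\bar r(1-t)$ is strictly decreasing on $[0,1]$, and replacing $s$ by $1-s$ inverts the right-hand side. Hence $\tau(1-s)=1-\tau(s)$. It follows that $\tau'(1-s)=\tau'(s)$ and
\[
\chi(1-s)=\frac{\bar r(\tau(1-s))}{r(1-s)}=\frac{\bar r(1-\tau(s))}{r(1-s)}=\chi(s).
\]
By the second identity in \eqref{eq:gauge}, the function $\tau(s)-s$ is then symmetric about $1/2$. It is also antisymmetric about $1/2$, so it vanishes on $[0,1]$. Thus $\chi\equiv\bar a/a$ on $[0,1]$, and $\chi(0)=1$ gives $a=\bar a$. The first identity in \eqref{eq:gauge} now shows that $r=\bar r$ on $\R$. Finally, $G_t=U_t-U_0+b\int_0^tU_s\,ds$, so the two noises have the same law.
\end{proof}

For $L>1$, let $\mathcal K_L$ be the set of triples $(a,b,\gamma)$ such that $a,b\in[1/L,L]$ and $\gamma$ is the covariance density of a monotone noise satisfying \eqref{eq:L}. Give $\gamma$ the topology of $L^1_{\rm loc}(\R)$. Then $\mathcal K_L$ is compact, by Helly's selection theorem and because limits of covariance functions are covariance functions. Write $M_{a,b,\gamma}$ for the transform in \eqref{eq:M}.

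\begin{theorem}\label{thm:cons}
Let $X$ solve \eqref{eq:model} with a proper monotone noise, and let $(a,b,\gamma)\in\mathcal K_L$. Let $(\widehat a_n,\widehat b_n,\widehat\gamma_n)$ be a measurable minimizer of $\|\widehat M_n-M_{a',b',\gamma'}\|_\pi$ over $\mathcal K_L$. Then, almost surely,
\[
\widehat a_n\to a,\qquad\widehat b_n\to b,\qquad
\int_0^T|\widehat\gamma_n(t)-\gamma(t)|\,dt\to0\quad\text{for every }T>0 .
\]
\end{theorem}

\begin{proof}
We first check that $M$ is continuous on $\mathcal K_L$. Along a convergent sequence the covariances $r$ converge pointwise, and $\E(U_t-U_s)^2\le C|t-s|^{1+1/L}$ uniformly. So the processes $U$ converge in law in $C(\R)$, and we may realize them so that they converge a.s. Apply Lemma~\ref{lem:path}(c) with bars on the limiting model. By \eqref{eq:mom}, the initial term has $L^1$ norm at most $Ce^{-(t-t_0)/L}$, and for fixed $t_0$ the other terms tend to zero. Thus each $Y_t$ converges in probability, which proves continuity.

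In particular, a measurable minimizer exists. By \eqref{eq:LLN}, its transform converges a.s.\ to $M_{a,b,\gamma}$. By Theorem~\ref{thm:ident}, every limit point of the estimators equals $(a,b,\gamma)$.
\end{proof}

\subsection{Examples of monotone noises}

\begin{example}
For fBm with $H\in(\frac12,1)$ we have $\gamma(t)=H(2H-1)|t|^{2H-2}$. Sums of independent proper monotone noises are again of this type. Hence Theorem~\ref{thm:ident} covers sums of an unknown finite number of such processes, with unknown scales and Hurst parameters.
\end{example}

\begin{example}
The tempered fBm of the second kind considered in \cite{MRY}, with $H>\frac12$ and tempering parameter $\beta>0$, has a generalized derivative with spectral density proportional to $(\beta^2+\omega^2)^{1/2-H}$. Its covariance density is a positive multiple of $|t|^{H-1}K_{H-1}(\beta|t|)$, where $K$ is the modified Bessel function. This is a proper monotone noise with short memory.
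\end{example}

\begin{example}
The integral of a stationary Ornstein--Uhlenbeck process is a proper monotone noise. Take $\gamma(t)=\beta^{-1}e^{-\beta|t|}$. Then $U$ has spectral density $\pi^{-1}(\beta^2+\omega^2)^{-1}(b^2+\omega^2)^{-1}$. In the linear model, therefore, even the whole stationary trajectory does not distinguish $(b,\beta)$ from $(\beta,b)$. The explosive term is thus essential in Theorem~\ref{thm:ident}.
\end{example}

\section{Root-$n$ estimation of all parameters under fractional noise}\label{sec:frac}

Now let $G$ be $G^{-\infty}$ or $G^0$. The unknown parameter $\vartheta=(a,b,\sigma,H)$ belongs to a known compact set $\Theta\subset(0,\infty)^3\times(\frac12,1)$. Fix an integer $q\ge2$ such that
\begin{equation}\label{eq:q}
(q+1)(1-H)>\tfrac12\qquad\text{on }\Theta .
\end{equation}
For $z\in\mathcal Z$ and a regular path $g$, put $E_k^z[g]=\exp(-\sum_{i=0}^dz_iY_{k-i}[g])$. Define
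\[
M_j(\vartheta)(z)=\frac{\partial^j}{\partial\mu^j}\Big|_{\mu=0}\E\,E^z_0[G^{-\infty}+\mu\iota],
\qquad
\Psi(\vartheta,\xi)=M_0(\vartheta)+\sum_{j=1}^q\xi_jM_j(\vartheta),
\]
where $\xi\in\R^q$. The derivatives exist by Lemma~\ref{lem:smooth} below. Our estimator is the first component of a measurable choice of
\begin{equation}\label{eq:est}
(\widehat\vartheta_n,\widehat\xi_n)\in
\operatorname*{arg\,min}_{\vartheta'\in\Theta,\ |\xi|\le1/\log n}
\bigl\|\widehat M_n-\Psi(\vartheta',\xi)\bigr\|_\pi .
\end{equation}

\subsection{Differentiability and nondegeneracy}

All models are realized on the same Wiener process $W$. We put $\Phi_{s,t}=\exp\bigl(-\int_s^t(b+aY_u^{-2})\,du\bigr)$, and use the same notation with $X$ in place of $Y$.

\begin{lemma}\label{lem:smooth}
The process $Y=Y[G+\mu\iota]$ is infinitely differentiable in $(\vartheta,\mu)$ with respect to each of the norms $\sup_t\|\cdot\|_p$. For every directional derivative $\partial$,
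\begin{equation}\label{eq:dV}
\partial V_t=\int_{-\infty}^t\Phi_{s,t}\bigl(Y_s^{-1}\partial a-V_s\,\partial b-aY_s^{-2}\partial U_s\bigr)ds .
\end{equation}
There are polynomials $P_j$, with $P_1=1$, such that
\begin{equation}\label{eq:dmu}
\partial_\mu^jY_t=\int_{-\infty}^t\Phi_{s,t}\,P_j\bigl(Y_s^{-1},\partial_\mu Y_s,\dots,\partial_\mu^{j-1}Y_s\bigr)\,ds .
\end{equation}
The solution $X$ of \eqref{eq:model} is infinitely differentiable in $\vartheta$ in the same sense.
\end{lemma}

\begin{proof}
Differentiate the kernel in Definition~\ref{def:frac}. For $|t-s|\le1$ and $\kappa<H$, every derivative of $G_t-G_s$ in $(\sigma,H)$ has $L^p$ norm at most $C|t-s|^\kappa$, locally uniformly in the parameters. By \eqref{eq:U}, $U$ is smooth in the stated sense.

Use Lemma~\ref{lem:path}(c) with $t_0\to-\infty$. By \eqref{eq:mom} and H\"older's inequality, $V$, $Y$ and $Y^{-1}$ are locally Lipschitz in the parameters. Dividing the same identity by the parameter increment and passing to the limit gives \eqref{eq:dV}, whose right-hand side is continuous. Suppose that $Y$ is of class $C^j$ for all $p$. Then so are $V$ and $Y^{-1}$. So is $\Phi_{s,t}$, and its derivatives up to order $j$ have $L^p$ norms at most $C(1+t-s)^je^{-b(t-s)}$. By \eqref{eq:dV}, $Y$ is of class $C^{j+1}$.

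Formula \eqref{eq:dmu} follows by differentiating $dY=(f(Y)+\mu)\,dt+dG$ and solving the linear equation for $\partial_\mu^jY$. For $X$, replace $G$ by zero on $(-\infty,0)$ and take $t_0=0$. Then $V_0=X_0$ does not depend on $\vartheta$, and the argument is unchanged.
\end{proof}

Since $\sum_iz_i\le1$ and $Y>0$, all derivatives of $\E\,E_0^z[G+\mu\iota]$ are locally bounded, uniformly in $z$. Hence $\Psi$ is a smooth map into $L^2(\pi)$.

\begin{lemma}\label{lem:rank}
For every $\vartheta$, the derivative of $\Psi$ at $(\vartheta,0)$ is injective.
\end{lemma}

\begin{proof}
Suppose that $\partial_hM_0+\sum_{j=1}^qc_jM_j=0$, where $\partial_h$ is the derivative in the direction $h=(h_a,h_b,h_\sigma,h_H)$. This means that
\[
\E\Bigl[\Bigl(\partial_h+\sum_jc_j\partial_\mu^j\Bigr)\exp\Bigl(-\sum_iz_iY_{-i}\Bigr)\Bigr]=0
\]
on each simplex, the derivatives being expanded by the chain rule at $\mu=0$. Since $Y$ has all exponential moments, the left-hand side is an entire function of $z$, so it vanishes identically. By stationarity, for every weight $w$ and every $\lambda\ge1$,
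\begin{equation}\label{eq:rel}
\lambda\,\E_\lambda\ip w{\partial_hY}+\sum_{j=1}^qc_j\,\E_\lambda B_j=0,
\qquad B_j=e^{-\lambda\ip wY}\partial_\mu^je^{\lambda\ip wY}.
\end{equation}

Let $\lambda\to\infty$. By Lemma~\ref{lem:tilt}(c) and \eqref{eq:dmu}, all $\partial_\mu^iY_t$ are bounded in every $L^p(\Pp_\lambda)$. Since $\partial_\mu U=1/b$, Lemma~\ref{lem:tilt}(c) and \eqref{eq:dV} show that $\|\partial_\mu Y_t-1/b\|_{L^p(\Pp_\lambda)}\to0$. The variable $B_j$ is a polynomial in $\lambda$ with leading term $\lambda^j\ip w{\partial_\mu Y}^j$. Therefore
\[
\E_\lambda B_j=(\lambda|w|/b)^j(1+o(1)).
\]
Next, Lemma~\ref{lem:tilt}(b) gives $\sup_s\|\partial_hU_s\|_{L^2(\Pp_\lambda)}\le C\lambda$. Hence $\E_\lambda|\partial_hV_t|=o(\lambda)$ by \eqref{eq:dV}, \eqref{eq:V} and Lemma~\ref{lem:tilt}(c). Applying Lemma~\ref{lem:tilt}(b) to $Z=\ip w{\partial_hU}$, we obtain
\[
\E_\lambda\ip w{\partial_hY}=\tfrac12\lambda\,\partial_hQ(w)+o(\lambda).
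\]
Comparison of leading powers in \eqref{eq:rel} shows that $c_j=0$ for $j\ge3$, and then that $\frac12\partial_hQ(w)+c_2|w|^2/b^2=0$ for every weight. Thus $\partial_hr(k)=-2c_2/b^2$ for all $k\in\Z$.

The spectral representation of $U$ is
\[
r(t)=A\int_\R e^{it\omega}\frac{|\omega|^{1-2H}}{b^2+\omega^2}\,d\omega,\qquad A=\frac{\sigma^2\Gamma(H+\frac12)^2}{2\pi}.
\]
Hence $\partial_hr$ is the Fourier transform of the integrable function
\[
S(\omega)=\frac{A|\omega|^{1-2H}}{b^2+\omega^2}\Bigl(\partial_h\log A-2h_H\log|\omega|-\frac{2bh_b}{b^2+\omega^2}\Bigr).
\]
The Riemann--Lebesgue lemma gives $c_2=0$. So $\partial_hr$ vanishes on $\Z$, and $\sum_{m\in\Z}S(\omega+2\pi m)=0$ a.e. The sum over $m\ne0$ is smooth near zero, so $S$ extends smoothly across zero. Boundedness forces $h_H=0$ and $\partial_h\log A=2h_b/b$. Then
\[
S(\omega)=\frac{2Ah_b\,|\omega|^{3-2H}}{b(b^2+\omega^2)^2}.
\]
As $1<3-2H<2$, smoothness forces $h_b=0$, and consequently $h_\sigma=0$.

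Now \eqref{eq:rel} reads $h_a\E_\lambda\ip w{\partial_aY}+c_1\E_\lambda\ip w{\partial_\mu Y}=0$. By \eqref{eq:dV}, $\partial_aY_t=\int_{-\infty}^t\Phi_{s,t}Y_s^{-1}ds$. This variable is positive, and its $\Pp_\lambda$-mean tends to zero. Letting $\lambda\to\infty$ gives $c_1=0$, and then $h_a=0$.
\end{proof}

\subsection{Expansion of the empirical transform}

In this subsection $\vartheta$ is fixed. Let $A_j(x)=\E(x+\mathrm iG_1^{-\infty})^j/j!$. These are rescaled Hermite polynomials, and $\E A_j(G_1^{-\infty}+\mu)=\mu^j/j!$. Put
\[
F_k^z[g]=E_k^z[g]-\sum_{j=0}^qM_j(\vartheta)(z)\,A_j(g_k-g_{k-1}).
\]
By Taylor's formula, uniformly in $z$ and in $\mu$ from a bounded set,
\begin{equation}\label{eq:flat}
\bigl|\E F_k^z[G^{-\infty}+\mu\iota]\bigr|\le C|\mu|^{q+1}.
\end{equation}
The distant past of the noise acts almost as a constant drift. The next lemma shows that \eqref{eq:flat} therefore removes the long memory. Put $\beta=\min\{1,(q+1)(1-H)\}$, so that $\beta>\frac12$ by \eqref{eq:q}.

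\begin{lemma}\label{lem:decay}
For all $z=(z_0,\dots,z_d)\in\mathcal Z$, all $l\in[-\infty,0]$ and all integers $m\ge1$,
\[
\bigl\|\E\bigl(F^z_m[G^l]\mid\F_0\bigr)\bigr\|_2\le C(d+1)m^{-\beta}.
\]
\end{lemma}

\begin{proof}
The norms $\|F_m^z[G^l]\|_2$ are bounded, so we may assume $m\ge4(d+1)$. Let $N_l=(R^l)'_m$ and $\varepsilon=\|N_{-\infty}\|_2$. Then $\varepsilon$ is a constant multiple of $m^{H-1}$, and $\|N_l\|_2\le\varepsilon$. By \eqref{eq:R},
\[
\|(R^l)'_t-N_l\|_p\le C_p(m-t)m^{H-2},\qquad m/2\le t\le m .
\]
Apply Lemma~\ref{lem:path}(d) with $t_0=m/2$, and bound the initial term by \eqref{eq:mom}. The Hermite terms are handled by H\"older's inequality. For $|\mu|\le\varepsilon$ we get
\begin{equation}\label{eq:freeze}
\bigl\|F_m^z[G^l+\mu\iota]-F_m^z[G^0+(N_l+\mu)\iota]\bigr\|_2\le C(d+1)/m .
\end{equation}

Let $\varphi(x)=\E F_m^z[G^0+x\iota]$, and let $P$ be its Taylor polynomial of degree $q$ at zero. By \eqref{eq:mom} and \eqref{eq:dmu}, there are $C$ and $K'$, independent of $m$ and $z$, such that
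\begin{equation}\label{eq:taylor}
|\varphi(x)-P(x)|\le C|x|^{q+1}(1+|x|)^{K'}.
\end{equation}
Take $l=-\infty$ and $\mu=\varepsilon u$ in \eqref{eq:freeze}, and recall that $N_l$ is independent of $G^0$. With \eqref{eq:flat} and \eqref{eq:taylor}, this gives
\[
\sup_{|u|\le1}\bigl|\E P(\varepsilon(Z+u))\bigr|\le C\bigl(\varepsilon^{q+1}+(d+1)/m\bigr)\le C(d+1)m^{-\beta},
\]
where $Z$ is standard normal. Convolution with the standard normal law is a linear bijection on polynomials of degree at most $q$. Hence the coefficients of $u\mapsto P(\varepsilon u)$ are bounded by $C(d+1)m^{-\beta}$. Using \eqref{eq:taylor} again, we obtain $\|\varphi(N_l)\|_2\le C(d+1)m^{-\beta}$ for every $l$. Finally, $\varphi(N_l)=\E(F_m^z[G^0+N_l\iota]\mid\F_0)$, so \eqref{eq:freeze} with $\mu=0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
Put $\xi_{n,j}=n^{-1}\sum_{k=1}^nA_j(G_k-G_{k-1})$ for $1\le j\le q$, and define $\zeta_n$ by
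\[
\widehat M_n=\Psi(\vartheta,\xi_n)+n^{-1/2}\zeta_n .
\]
Then $\E|\xi_n|^2\le Cn^{2H-2}$ and $\sup_n\E\|\zeta_n\|_\pi^2<\infty$. For every $v\in L^2(\pi)$ there is $s^2(v)\ge0$, the same for both fractional noises, such that
\[
\ip{\zeta_n}v_\pi\xrightarrow{d}\mathcal N(0,s^2(v)),\qquad\E\ip{\zeta_n}v_\pi^2\to s^2(v).
\]
\end{lemma}

\begin{proof}
For $G^{-\infty}$, the terms of $\xi_{n,j}$ are centered, and their covariance at lag $k$ is $O(k^{j(2H-2)})$. By \eqref{eq:R}, passing to $G^0$ changes the $k$th term by $O(k^{H-1})$ in $L^2$. This proves the first claim.

Since $|X_t-Y_t[G]|\le e^{-bt}|X_0-Y_0[G]|$,
\begin{equation}\label{eq:edge}
\Bigl\|\zeta_n(z)-n^{-1/2}\sum_{k=1}^nF_k^z[G]\Bigr\|_2\le C(d+1)n^{-1/2}.
\end{equation}
Let $\Pi_k=\E(\cdot\mid\F_k)-\E(\cdot\mid\F_{k-1})$. Any centered, adapted, square-integrable sequence satisfies $T_k=\sum_{m\ge0}\Pi_{k-m}T_k$. By orthogonality, and by the Cauchy--Schwarz inequality on dyadic blocks of $m$,
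\begin{equation}\label{eq:mix}
\begin{split}
\Bigl\|\sum_{k=1}^nT_k\Bigr\|_2
&\le\sum_{m\ge0}\Bigl(\sum_{k=1}^n\|\Pi_{k-m}T_k\|_2^2\Bigr)^{1/2}\\
&\le\Bigl(\sum_{k=1}^n\|T_k\|_2^2\Bigr)^{1/2}
+\sum_{i\ge0}2^{i/2}\Bigl(\sum_{k=1}^n\|\E(T_k\mid\F_{k-2^i})\|_2^2\Bigr)^{1/2}.
\end{split}
\end{equation}

Consider first $T_k=F_k^z[G^{-\infty}]$. By Lemma~\ref{lem:decay} and $\beta>\frac12$, the right-hand side is at most $C(d+1)\sqrt n$. As $d+1\in L^2(\pi)$, this bounds $\E\|\zeta_n\|_\pi^2$. The same estimate with $n=1$ shows that the centered stationary ergodic sequence $T^v_k=\ip{F_k^{\,\cdot}[G^{-\infty}]}v_\pi$ satisfies $\sum_m\|\Pi_0T^v_m\|_2<\infty$. Under this condition of Hannan \cite{Hannan}, its partial sums differ by $o(\sqrt n)$ in $L^2$ from the martingale with stationary ergodic increments $\sum_{m\ge0}\Pi_kT^v_{k+m}$. This gives the normal limit and the convergence of second moments.

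For Riemann--Liouville noise, Lemma~\ref{lem:decay} gives $|\E F_k^z[G^0]|\le C(d+1)k^{-\beta}$, and $\sum_{k\le n}k^{-\beta}=o(\sqrt n)$. Apply \eqref{eq:mix} to
\[
T_k=F_k^z[G^0]-\E F_k^z[G^0]-F_k^z[G^{-\infty}].
\]
We have $\|\E(T_k\mid\F_{k-m})\|_2\le C(d+1)m^{-\beta}$ for all $m\ge1$. For the part involving $G^0$, this follows from Lemma~\ref{lem:decay} with $l=m-k$ after a time shift if $m\le k$, and from independence if $m>k$. Moreover, $\|T_k\|_2\to0$ for each $z$, by \eqref{eq:R} and Lemma~\ref{lem:path}(d). Dominated convergence, first in $i$ and then in $z$, shows that $\E\|n^{-1/2}\sum_{k\le n}T_k\|_\pi^2\to0$. In view of \eqref{eq:edge}, the conclusions carry over to $G^0$.
\end{proof}

\subsection{A lower bound for the rate}

\begin{theorem}\label{thm:lower}
Let $X$ solve \eqref{eq:model} with either fractional noise. There is a constant $C$, locally bounded in $\vartheta$, such that
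\begin{equation}\label{eq:CR}
\bigl|\partial_h\E\,\phi(X_1,\dots,X_n)\bigr|\le C\sqrt n\,\bigl(\var\phi(X_1,\dots,X_n)\bigr)^{1/2}
\end{equation}
for all $n$, all unit vectors $h\in\R^4$, and all bounded $C^1$ functions $\phi$ on $(0,\infty)^n$ with bounded gradient. Consequently, for every $\vartheta$ there is $c>0$ such that, for all large $n$, all unit vectors $h$ and all estimators $T_n$ based on $X_0,\dots,X_n$,
\[
\sup_{|\vartheta'-\vartheta|\le2c/\sqrt n}\Pp_{\vartheta'}\bigl(\sqrt n\,|T_n-h^\top\vartheta'|\ge c\bigr)\ge\tfrac14 .
\]
\end{theorem}

\begin{proof}
We reproduce the effect of the parameter change on the sample by a shift of $W$. Let $\ell$ interpolate $\partial_hG$ linearly between the integers. Put $\eta=\partial_hG-\ell$ and
\[
\psi_t=\frac{h_a}{X_t}-h_bX_t+f'(X_t)\eta_t+\ell'_t\quad(t>0),\qquad\psi_t=0\quad(t\le0).
\]
Differentiating \eqref{eq:model} gives $(\partial_hX-\eta)'=f'(X)(\partial_hX-\eta)+\psi$. Since $\eta$ vanishes at the integers,
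\begin{equation}\label{eq:grid}
\partial_hX_k=\int_0^k\Phi_{s,k}\psi_s\,ds,\qquad k=1,\dots,n .
\end{equation}

Let $D$ be the Malliavin derivative with respect to $W$, and let $\|\cdot\|_{1,p}$ be the associated Sobolev norms. For $G=G^l$, Lemma~\ref{lem:path}(d) shows that $X_t$ is Lipschitz along Cameron--Martin directions, with
\[
D_vX_t=\sigma\alpha\mathbf 1_{\{v>l\}}\int_0^t\Phi_{s,t}(s-v)_+^{\alpha-1}ds,\qquad
\int_\R(D_vX_t)^2dv\le r(0).
\]
By \eqref{eq:mom}, $X_t$ and $X_t^{-1}$ are bounded in every norm $\|\cdot\|_{1,p}$. By \eqref{eq:model}, $\|X_t-X_s\|_{1,p}\le C_p|t-s|^{1/2}$ for $|t-s|\le1$, and the same bound holds for $\partial_hG$. Thus $\|\psi_t\|_{1,2}\le C$ for all $t$, and $\|\psi_t-\psi_s\|_{1,2}\le C|t-s|^{1/2}$ when $s,t$ lie in one interval $(k,k+1)$.

The paths of $\psi$ are piecewise H\"older of order greater than $\alpha$. By Marchaud's inversion formula \cite[Section~13]{SMK}, the process
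\[
u_t=\mathbf 1_{[0,n]}(t)\,\frac{\sin\pi\alpha}{\pi\sigma}\int_0^\infty\frac{\psi_t-\psi_{t-x}}{x^{1+\alpha}}\,dx
\]
satisfies $\sigma\alpha\int_0^s(s-v)^{\alpha-1}u_v\,dv=\psi_s$ for a.e.\ $s\in[0,n]$. Hence \eqref{eq:grid} becomes $\partial_hX_k=\int D_vX_k\,u_v\,dv$. Splitting the integral that defines $u_t$ at $x=t-\lfloor t\rfloor$ gives $\|u_t\|_{1,2}\le C(t-\lfloor t\rfloor)^{-\alpha}$. Since $\alpha<\frac12$, the Skorokhod integral $\delta(u)$ exists, and by \cite[Proposition~1.3.1]{Nualart},
\[
\E\delta(u)=0,\qquad\E\delta(u)^2\le\int_0^n\|u_t\|_{1,2}^2\,dt\le Cn .
\]
The chain rule and duality give $\partial_h\E\phi=\E[\phi\,\delta(u)]$, which proves \eqref{eq:CR}.

Integrate \eqref{eq:CR} along a segment. The laws of the sample at $\vartheta$ and at $\vartheta+2ch/\sqrt n$ are then within $2Cc$ in total variation. Choose $c$ so that $2Cc\le\frac12$. The events $\{\sqrt n\,|T_n-h^\top\vartheta'|<c\}$ for these two parameter values are disjoint, so the two error probabilities sum to at least $\frac12$.
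\end{proof}

\subsection{Asymptotic normality}

\begin{theorem}\label{thm:clt}
Let $X$ solve \eqref{eq:model} with $G=G^{-\infty}$ or $G=G^0$, and let $\vartheta=(a,b,\sigma,H)$ be an interior point of the compact set $\Theta\subset(0,\infty)^3\times(\frac12,1)$. Then the estimator \eqref{eq:est} satisfies $\widehat\vartheta_n\to\vartheta$ a.s., and
\[
\sqrt n\,(\widehat\vartheta_n-\vartheta)\xrightarrow{d}\mathcal N(0,\Sigma).
\]
The matrix $\Sigma$ is positive definite and is the same for both noises.
\end{theorem}

\begin{proof}
The covariance density of $G^{-\infty}$ determines $(\sigma,H)$. By Theorem~\ref{thm:ident}, the continuous map $M_0$ is therefore injective on $\Theta$. Comparing the minimizer with $(\vartheta,0)$ and using \eqref{eq:LLN}, we get
\[
\|M_0(\widehat\vartheta_n)-M_0(\vartheta)\|_\pi\le2\|\widehat M_n-M_0(\vartheta)\|_\pi+C/\log n\to0\qquad\text{a.s.}
\]
This proves strong consistency.

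Put $\widehat x_n=(\widehat\vartheta_n,\widehat\xi_n)$ and $x_n=(\vartheta,\xi_n)$, and let $\mathsf T$ be the derivative of $\Psi$ at $(\vartheta,0)$. Both points tend to $(\vartheta,0)$ in probability, so
\begin{equation}\label{eq:lin}
\Psi(\widehat x_n)-\Psi(x_n)=(\mathsf T+o_\Pp(1))(\widehat x_n-x_n).
\end{equation}
By Lemma~\ref{lem:exp}, $x_n$ satisfies the constraints in \eqref{eq:est} with probability tending to one. On that event, the left-hand side of \eqref{eq:lin} has norm at most $2n^{-1/2}\|\zeta_n\|_\pi$. Since $\mathsf T$ is injective by Lemma~\ref{lem:rank}, $\widehat x_n-x_n=O_\Pp(n^{-1/2})$. In particular, with probability tending to one, $\widehat x_n$ is an interior minimizer and solves
\[
\Psi'(\widehat x_n)^*\bigl(\Psi(x_n)-\Psi(\widehat x_n)+n^{-1/2}\zeta_n\bigr)=0 .
\]
Together with \eqref{eq:lin}, this yields
\[
\sqrt n\,(\widehat x_n-x_n)=(\mathsf T^*\mathsf T)^{-1}\mathsf T^*\zeta_n+o_\Pp(1).
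\]
For a unit vector $h\in\R^4$, put $v=\mathsf T(\mathsf T^*\mathsf T)^{-1}(h,0)$. Then $\sqrt n\,h^\top(\widehat\vartheta_n-\vartheta)=\ip{\zeta_n}v_\pi+o_\Pp(1)$. Lemma~\ref{lem:exp} and the Cram\'er--Wold device give the normal limit, with $h^\top\Sigma h=s^2(v)$.

It remains to show that $s^2(v)>0$. Let $\phi_n=\ip{\widehat M_n}v_\pi$, with $v$ held fixed. As functions of the parameter, $\E\phi_n$ converge pointwise to $\ip{M_0}v_\pi$. By Lemma~\ref{lem:smooth}, their second derivatives are locally bounded uniformly in $n$. Hence the first derivatives converge too, and at $\vartheta$
\[
\partial_h\E\phi_n\to\ip{\mathsf T(h,0)}v_\pi=1 .
\]
Now \eqref{eq:CR} and Lemma~\ref{lem:exp} give $1\le C^2\liminf_nn\var\phi_n\le C^2s^2(v)$.
\end{proof}

\begin{remark}
By \eqref{eq:model}, the ratio estimator $\widehat\theta_T$ of \cite{MRY} satisfies
\[
\widehat\theta_T-\frac ab=\frac{G_T-X_T+X_0}{b\int_0^TX_s^{-1}ds}.
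\]
Under fractional noise, $T^{1-H}(\widehat\theta_T-a/b)$ therefore has a nondegenerate normal limit. By Theorem~\ref{thm:clt}, the quotient of the first two coordinates of $\widehat\vartheta_n$ estimates $a/b$ at the faster rate $\sqrt n$, although it uses only the values of $X$ on a fixed grid.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABP} P.~R. Alonso-Martin, H.~Boedihardjo, and A.~Papavasiliou, \emph{Statistical inference for fractional diffusions}, arXiv:2604.03722, 2026.

\bibitem{CIR} J.~C. Cox, J.~E. Ingersoll, and S.~A. Ross, \emph{A theory of the term structure of interest rates}, Econometrica \textbf{53} (1985), 385--407.

\bibitem{Gobet} E.~Gobet, \emph{Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach}, Bernoulli \textbf{7} (2001), 899--912.

\bibitem{GHR} E.~Gobet, M.~Hoffmann, and M.~Rei\ss, \emph{Nonparametric estimation of scalar diffusions based on low frequency data}, Ann. Statist. \textbf{32} (2004), 2223--2253.

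\bibitem{Hannan} E.~J. Hannan, \emph{Central limit theorems for time series regression}, Z. Wahrsch. Verw. Gebiete \textbf{26} (1973), 157--170.

\bibitem{HS} L.~P. Hansen and T.~J. Sargent, \emph{The dimensionality of the aliasing problem in models with rational spectral densities}, Econometrica \textbf{51} (1983), 377--387.

\bibitem{HH} E.~M. Haress and Y.~Hu, \emph{Estimation of all parameters in the fractional Ornstein--Uhlenbeck model under discrete observations}, Stat. Inference Stoch. Process. \textbf{24} (2021), 327--351.

\bibitem{HR} E.~M. Haress and A.~Richard, \emph{Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise}, arXiv:2306.16272, 2023.

\bibitem{HoHsing} H.-C. Ho and T.~Hsing, \emph{On the asymptotic expansion of the empirical process of long-memory moving averages}, Ann. Statist. \textbf{24} (1996), 992--1024.

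\bibitem{HNS} Y.~Hu, D.~Nualart, and X.~Song, \emph{A singular stochastic differential equation driven by fractional Brownian motion}, Statist. Probab. Lett. \textbf{78} (2008), 2075--2085.

\bibitem{LNT} Y.~Liu, E.~Nualart, and S.~Tindel, \emph{LAN property for stochastic differential equations with additive fractional noise and continuous time observation}, Stochastic Process. Appl. \textbf{129} (2019), 2880--2902.

\bibitem{LP} M.~Lysy and N.~S. Pillai, \emph{Statistical inference for stochastic differential equations with memory}, arXiv:1307.1164, 2013.

\bibitem{MSZ} L.~Mackey, V.~Syrgkanis, and I.~Zadik, \emph{Orthogonal machine learning: power and limitations}, Proceedings of the 35th International Conference on Machine Learning, 2018.

\bibitem{MRY} Y.~Mishura, K.~Ralchenko, and M.~Yakovliev, \emph{Parameter estimation in models with explosive drift and Gaussian noise}, arXiv:2611.16790, 2026.

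\bibitem{MYT} Y.~Mishura and A.~Yurchenko-Tytarenko, \emph{Fractional Cox--Ingersoll--Ross process with non-zero ``mean''}, Mod. Stoch. Theory Appl. \textbf{5} (2018), 99--111.

\bibitem{NT} A.~Neuenkirch and S.~Tindel, \emph{A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise}, Stat. Inference Stoch. Process. \textbf{17} (2014), 99--120.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin calculus and related topics}, 2nd ed., Springer, 2006.

\bibitem{PTV} F.~Panloup, S.~Tindel, and M.~Varvenne, \emph{A general drift estimation procedure for stochastic differential equations with additive fractional noise}, Electron. J. Stat. \textbf{14} (2020), 1075--1136.

\bibitem{Pitt} L.~D. Pitt, \emph{Positively correlated normal variables are associated}, Ann. Probab. \textbf{10} (1982), 496--499.

\bibitem{SMK} S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev, \emph{Fractional integrals and derivatives: theory and applications}, Gordon and Breach, 1993.

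\bibitem{Vitale} R.~A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab. \textbf{24} (1996), 2172--2178.

\end{thebibliography}

\end{document}
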